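# Double Robustness of Entropy Balancing by Direct Comparison

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropy balancing reweights an observational sample so that chosen features have equal means across treatment groups. The main theorem of Zeng et al. (2020) asserts that their entropy balancing estimator of the average treatment effect (ATE) is double-robust. That theorem cannot be proved at full strength, because it is false. We give a three-point example with a correct logistic propensity model in which the ATE is 3/8 and the estimator converges to 1/7. We then give a short proof of a corrected theorem. With a known shift of the weights, the estimator is double-robust under explicit tail conditions, which cannot be deleted. For the original weights, we prove the outcome half of the claim and compute the exact bias in the propensity half. The proof compares the optimal weights with one explicit feasible vector and uses neither duality nor M-estimation.

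## 1 INTRODUCTION

In an observational study, treated and control units usually differ before treatment. An analyst can correct for this by modeling the outcome or by modeling the treatment assignment. An estimator is *double-robust* if it is consistent as soon as one of the two models is right.

Entropy balancing (Hainmueller, 2012) selects the weights of largest entropy among those that balance a list of features. Zhao and Percival (2017) discovered its double robustness for the average treatment effect on the treated (ATT). Zeng et al. (2020) take the features to be a learned representation and, in their Theorem 2, claim the same property for the ATE. This is the result named in their title, and it is our subject.

Their proof identifies the limit of the weights with the inverse propensity score. However, entropy balancing weights are exponentials of linear functions, whereas the inverse of a logistic propensity score is *one plus* such an exponential. The two differ, and the theorem fails. We therefore do not prove the printed statement.

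Our contributions are as follows. (i) We give a short, self-contained proof of double robustness, both for the ATE with shifted weights and for the unchanged ATT estimator of Zeng et al. One comparison yields the existence of the weights and both halves of double robustness. (ii) The same argument shows what survives for their original ATE estimator. (iii) We show by example that the printed theorem is false and that our tail conditions cannot be deleted.

## 2 BACKGROUND

### 2.1 Setup and Assumptions

Let $(X_i,T_i,Y_i(0),Y_i(1))$, $i=1,\dots,N$, be i.i.d., with $T_i\in\{0,1\}$ and observed outcome $Y_i=Y_i(T_i)$. Write $e=e(X)=P(T=1\mid X)$ and $f_t(X)=E\{Y(t)\mid X\}$. The estimands are

$$\tau_{\rm ATE}=E\{Y(1)-Y(0)\},\qquad \tau_{\rm ATT}=E\{Y(1)-Y(0)\mid T=1\}.$$

**Assumption 1 (Ignorability).** $\{Y(0),Y(1)\}$ is independent of $T$ given $X$.

**Assumption 2 (Overlap).** $0<e(X)<1$.

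As in the proofs of Zeng et al., the representation $\Phi$ is a fixed map into $\mathbb R^m$. Put $Z=(1,\Phi(X))$. Throughout, $Z$, $Y(0)$ and $Y(1)$ are integrable. Deleting redundant features changes no weight and no fitted value, so we assume that $c^\top Z=0$ almost surely only when $c=0$.

Arm $t$ has $N_t$ units and sample means $\bar Z_t$ and $\bar Y_t$. The mean of $Z$ over the whole sample is $\bar Z$. Weights are nonnegative, $H(w)=-\sum_i w_i\log w_i$, and $|\cdot|$ is the Euclidean norm.

### 2.2 Related Work

**The claim under study.** Zeng et al. define weights $w^{\rm EB}$ (their Equation 4) by maximizing $H(w)$ subject to

$$\sum_{T_i=0}w_iZ_i=\sum_{T_i=1}w_iZ_i,\qquad \sum_{T_i=0}w_i=\sum_{T_i=1}w_i=1. \tag{1}$$

The dual problem they solve (their Equation 6, with $\bar\Phi$ read as the sample mean) belongs to different constraints:

$$\sum_{T_i=t}w_iZ_i=\bar Z,\qquad t=0,1. \tag{2}$$

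Let $w^{\rm D}$ maximize $H$ under (2). We treat both readings. Their estimator is

$$\hat\tau(w)=\sum_i(2T_i-1)w_i\,(Y_i-\hat\gamma_{T_i}^\top Z_i)+(\hat\gamma_1-\hat\gamma_0)^\top\bar Z, \tag{3}$$

where $\hat\gamma_t$ is the least squares coefficient in arm $t$, as their loss prescribes for a given $\Phi$. Their Theorem 2 states that, under Assumptions 1 and 2, this estimator is consistent for $\tau_{\rm ATE}$ if either both $f_t$ are linear in $\Phi$ or $\operatorname{logit}e$ is.

**Proofs of double robustness.** The closest earlier work is Zhao and Percival (2017), which Zeng et al. follow for the ATT. It obtains feasibility from a convex hull argument. For the propensity half, it passes to the dual problem and applies M-estimation theory to the multiplier. The conclusion of our Lemma 1(a) corresponds to its Proposition 1.

Our proof replaces these steps by one explicit feasible vector, and it never needs a multiplier to converge. Its ingredients are classical. The feasible vector is a linear calibration in the sense of Deville and Särndal (1992). Changing the reference measure on a linear family and then applying Pinsker's inequality is standard in the theory of information projections (Csiszár, 1975). Our contribution is to combine these with Fano's inequality into a consistency proof.

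**Balancing weights for the ATE.** The shifted weights below are not new. They are the logistic inverse probability tilting weights of Graham et al. (2012), who established their double robustness. See also Tan (2020), Josey et al. (2021) and Słoczyński et al. (2025).

It is also known that entropy balancing under (2) carries an implicit propensity model that is log-linear rather than logistic (Ben-Michael et al., 2021, Section 9.1.2; see also Källberg and Waernbaum, 2023). For (1), Wang (2026) derives from the population estimating equation that the target population is tilted by $\sqrt{e(1-e)}$. Our Theorem 2(b) proves the corresponding limit for the augmented estimator (3).

## 3 DOUBLE ROBUSTNESS BY COMPARISON

### 3.1 Proposal: Balance Each Arm Against the Other

Let $v$ maximize $H(v)$ subject to

$$\sum_{T_i=t}v_iZ_i=\bar Z_{1-t},\qquad t=0,1. \tag{4}$$

This is one ordinary entropy balancing problem in each arm. Define the *shifted weights*

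$$w_i^{\rm S}=\frac{1+N_{1-T_i}\,v_i}{N}.$$

The 1 in the numerator supplies the term missing from the original weights. The shifted weights satisfy (2), so the regression terms in (3) cancel and

$$\hat\tau(w^{\rm S})=\frac{N_1}{N}\Big(\bar Y_1-\sum_{T_i=0}v_iY_i\Big)+\frac{N_0}{N}\Big(\sum_{T_i=1}v_iY_i-\bar Y_0\Big). \tag{5}$$

**The ATT estimand.** The first bracket in (5) is exactly the ATT estimator in the supplement of Zeng et al. We denote it by $\hat\tau_{\rm ATT}$.

### 3.2 Theoretical Properties

We state each model together with its tail condition.

- **(O)** For $t=0,1$, $f_t(X)=\gamma_t^\top Z$, and $\operatorname{Var}\{Y(t)\mid X\}\le\sigma^2$ for some constant $\sigma$.
- **(P)** $\operatorname{logit}e(X)=\beta^\top Z$. In addition, either the potential outcomes are bounded, or they are square integrable and $E[\,|Z|^2/\{e(1-e)\}]<\infty$.

For bounded outcomes, both tail conditions are automatic. The last expectation in (P) is finite whenever $\Phi(X)$ is bounded or sub-Gaussian, since $1/\{e(1-e)\}=2+2\cosh(\beta^\top Z)$.

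The proofs are in Supplement A. They also show that, almost surely, all the weights exist for all large $N$.

**Theorem 1 (Double robustness).** *Under Assumptions 1 and 2, if (O) or (P) holds, then $\hat\tau(w^{\rm S})\to\tau_{\rm ATE}$ and $\hat\tau_{\rm ATT}\to\tau_{\rm ATT}$ in probability.*

The idea is that the true odds weights nearly satisfy (4), so a small correction makes them feasible. The optimal weights have at least as much entropy as this competitor. By Fano's inequality, no single weight is large, which gives the outcome half. Under a logistic model, maximizing entropy is the same as minimizing divergence from the true weights. Pinsker's inequality then gives the propensity half.

The next theorem describes the original estimator.

**Theorem 2 (Original weights).** *Let Assumptions 1 and 2 hold.*

*(a) Under (O), both $\hat\tau(w^{\rm EB})$ and $\hat\tau(w^{\rm D})$ are consistent for $\tau_{\rm ATE}$.*

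*(b) Suppose that $\operatorname{logit}e=\beta^\top Z$ and that $Z,Y(0),Y(1)$ are square integrable. Let $\gamma_t^*$ be the population least squares coefficient in arm $t$, and put*

$$\rho_t=f_t(X)-\gamma_t^{*\top}Z,\qquad h=\frac{\sqrt{e(1-e)}}{E\sqrt{e(1-e)}}.$$

*Then $\hat\tau(w^{\rm EB})\to\tau_{\rm ATE}+\operatorname{Cov}(h,\rho_1-\rho_0)$ in probability.*

In the setting of (b), the propensity half of the printed claim thus holds exactly when this covariance is zero.

## 4 COUNTEREXAMPLES

### 4.1 The Printed Theorem Is False

Let $\Phi(X)=X\in\{0,1,2\}$, with

$$P(X=x,T=1)=\frac1{24},\qquad P(X=x,T=0)=\frac{4^x}{24}.$$

Let $Y(0)=0$ and $Y(1)=g(X)$, where $(g(0),g(1),g(2))=(1,-2,1)$. Assumptions 1 and 2 hold, every variable is bounded, and $\operatorname{logit}e(x)=-x\log4$. The law of $X$ is $(2,5,17)/24$, so

$$\tau_{\rm ATE}=3/8,\qquad EX=13/8.$$

Among the treated, $X$ is uniform and $g(X)$ is orthogonal to both $1$ and $X$. Hence $\hat\gamma_1\to0$, with or without an intercept, while $\hat\gamma_0=0$. So (3) equals $\sum_{T_i=1}w_ig(X_i)+o_p(1)$.

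**Constraints (1).** Here $P(X=x)h(x)=2^x/7$, and Theorem 2(b) gives

$$\hat\tau(w^{\rm EB})\to\frac{1-4+4}{7}=\frac17\ne\frac38.$$

**Constraints (2).** Let $q=(5+\sqrt{181})/6$, which solves $(q+2q^2)/(1+q+q^2)=13/8$. Lemma 1(b), with $r=Tq^X$, $A=Z$, $b_N=\bar Z$ and $U=g(X)$, gives

$$\hat\tau(w^{\rm D})\to\frac{(1-q)^2}{1+q+q^2}\approx0.318\ne\frac38.$$

Equation 7 of Zeng et al. reverses the sign of the treated multiplier. Taken literally, this replaces $q$ by $1/q$ and gives the same limit.

**Learned representations.** The failure persists when $\Phi$ is learned over the class $\Phi_\theta(x)=\theta x$. Add $X$ to both potential outcomes. This leaves the ATE unchanged, and every $\theta\ne0$ gives the same estimator as above. Choosing $\theta=0$ increases the squared loss by order $N$, whereas the entropy penalty varies by $O(\log N)$. So their objective selects $\theta\ne0$ for all large $N$.

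### 4.2 The Tail Conditions Cannot Be Deleted

Supplement B gives two examples with integrable features and square integrable outcomes. In the first, the outcome model is correct, yet $\hat\tau(w^{\rm EB})$, $\hat\tau(w^{\rm D})$, $\hat\tau(w^{\rm S})$ and $\hat\tau_{\rm ATT}$ are all inconsistent. In the second, both models are correct, yet $\hat\tau(w^{\rm S})$ and $\hat\tau_{\rm ATT}$ are inconsistent. Both examples meet the moment conditions listed in Theorem 1 of Zhao and Percival (2017), so that statement also needs a further tail condition.

## 5 CONCLUSIONS

The ATE estimator of Zeng et al. is consistent under a linear outcome model with bounded noise variance, but it is not double-robust. Shifting the weights restores double robustness, and a comparison with one feasible vector proves it. We have kept the representation fixed in the positive results. We do not claim that our tail conditions are the weakest possible.

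---

# Supplementary Materials

## A THEOREM PROOFS

For probability vectors $w,\pi$ on at most $N$ points, with $\pi$ positive, let $\mathrm{KL}(w\|\pi)=\sum_iw_i\log(w_i/\pi_i)$. We use the textbook bounds

$$H(w)\le\log2+(1-\max_iw_i)\log N, \tag{6}$$

$$\tfrac12\|w-\pi\|_1^2\le \mathrm{KL}(w\|\pi)\le\sum_i\pi_i(w_i/\pi_i-1)^2. \tag{7}$$

Here (6) is Fano's inequality and the left half of (7) is Pinsker's (Cover and Thomas, 2006). The right half of (7) follows from $\log x\le x-1$.

**Lemma 1 (Comparison).** *Let $(r_i,A_i,U_i)$ be i.i.d. copies of $(r,A,U)$, where $r\ge0$, $U$ is real, and $A\in\mathbb R^d$ has first coordinate 1. Assume that $E|rA|<\infty$, and that $r\,c^\top A=0$ almost surely only when $c=0$. Write $E_r[\,\cdot\,]=E[r\,\cdot\,]/Er$. Let $b_N$ be random vectors with first coordinate 1 such that $b_N\to E_rA$ almost surely.*

*Call $w\ge0$ feasible if it is supported on $I=\{i\le N:r_i>0\}$ and $\sum_iw_iA_i=b_N$. Almost surely, for all large $N$, $H$ has a unique feasible maximizer $\hat w$, and $\hat w$ is positive on $I$. Moreover:*

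*(a) $\max_i\hat w_i\to0$ almost surely.*

*(b) Suppose that $\log r=\theta^\top A$ on $\{r>0\}$ for some $\theta$. Then $\sum_i\hat w_iU_i\to E_rU$ in probability, provided that either $U$ is bounded or*

$$EU^2<\infty,\qquad E|rA|^2<\infty,\qquad b_N-E_rA=O_p(N^{-1/2}). \tag{8}$$

**Proof.** *The competitor.* Put $S=\sum_ir_i$, $\pi_i=r_i/S$ and $M=\sum_i\pi_iA_iA_i^\top/|A_i|$. By the strong law, $\sum_i\pi_iA_i\to E_rA$, and $M$ converges to the positive definite matrix $E_r[AA^\top/|A|]$. Therefore

$$\delta:=M^{-1}\Big(b_N-\sum_i\pi_iA_i\Big)\to0\quad\text{almost surely.}$$

Define

$$\tilde w_i=\pi_i\Big(1+\frac{A_i^\top\delta}{|A_i|}\Big).$$

Then $\sum_i\tilde w_iA_i=\sum_i\pi_iA_i+M\delta=b_N$, and $|\tilde w_i-\pi_i|\le|\delta|\pi_i$. So $\tilde w$ is feasible and positive on $I$ once $|\delta|<1$.

The feasible vectors form a compact convex set of probability vectors, on which the strictly concave function $H$ has a unique maximizer $\hat w$. If $\hat w$ vanished somewhere on $I$, a small step toward $\tilde w$ would increase $H$, because $-x\log x$ has infinite slope at 0. Hence $\hat w$ is positive on $I$.

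*(a)* Fix $K>0$. If $r_i\le K$, then $\tilde w_i\le2K/S$. By (6), for large $N$,

$$\log2+(1-\max_i\hat w_i)\log N\ \ge\ H(\hat w)\ \ge\ H(\tilde w)\ \ge\ (1-|\delta|)\log\Big(\frac{S}{2K}\Big)\sum_{r_i\le K}\pi_i.$$

Divide by $\log N$ and use $S/N\to Er>0$. This gives $\limsup_N\max_i\hat w_i\le E_r\mathbf 1\{r>K\}$ almost surely. Let $K\to\infty$ through the integers.

*(b)* Every feasible $w$ satisfies $\mathrm{KL}(w\|\pi)=-H(w)-\theta^\top b_N+\log S$. So $\hat w$ also minimizes $\mathrm{KL}(\cdot\|\pi)$ over the feasible set. By (7),

$$\tfrac12\|\hat w-\pi\|_1^2\le \mathrm{KL}(\hat w\|\pi)\le \mathrm{KL}(\tilde w\|\pi)\le|\delta|^2.$$

Consequently

$$\Big|\sum_i\hat w_iU_i-\sum_i\pi_iU_i\Big|\le\sqrt2\,|\delta|\max_{i\le N}|U_i|.$$

The right side tends to zero if $U$ is bounded. Under (8), Chebyshev's inequality gives $\delta=O_p(N^{-1/2})$, and for every $\eta>0$,

$$P\big(\max_i|U_i|>\eta\sqrt N\big)\le\eta^{-2}E\big[U^2\mathbf 1\{|U|>\eta\sqrt N\}\big]\to0.$$

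So the right side is again $o_p(1)$. In both cases $E|rU|<\infty$, and the strong law gives $\sum_i\pi_iU_i\to E_rU$. ∎

Below, $\varepsilon_i=Y_i-f_{T_i}(X_i)$, and *the design* means $(X_i,T_i)_{i\le N}$. All weights are functions of the design. By ignorability, the $\varepsilon_i$ are independent and centered given the design. Under (O), their conditional variances are at most $\sigma^2$.

**Proof of Theorem 1.** Apply Lemma 1 with

$$r=(1-T)\frac{e}{1-e},\qquad A=Z,\qquad b_N=\bar Z_1,\qquad U=Y(0).$$

Since $E(r\mid X)=e>0$, the integrability and nondegeneracy conditions hold, and $E_rZ=E(Z\mid T=1)$. By ignorability, $E_rU=\mu:=E\{Y(0)\mid T=1\}$. The maximizer $\hat w$ is the control part of $v$.

*Correct outcome model.* By (4),

$$\sum_{T_i=0}v_iY_i=\gamma_0^\top\bar Z_1+\sum_{T_i=0}v_i\varepsilon_i.$$

The first term tends to $\mu$. Given the design, the second has mean zero and variance at most $\sigma^2\max_{T_i=0}v_i$, which tends to zero by Lemma 1(a).

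*Correct propensity model.* Here $\log r=\beta^\top Z$ on $\{r>0\}$, and $E(r^2\mid X)=e^2/(1-e)$. So (P) implies that $U$ is bounded or (8) holds, and Lemma 1(b) applies.

In either case $\sum_{T_i=0}v_iY_i\to\mu$ in probability, and hence $\hat\tau_{\rm ATT}\to\tau_{\rm ATT}$. Exchanging the arms shows that the second bracket in (5) tends to $E\{Y(1)-Y(0)\mid T=0\}$. Since $N_t/N\to P(T=t)$, (5) tends to $\tau_{\rm ATE}$. ∎

**Proof of Theorem 2.** The part of $w^{\rm D}$ in arm $t$ is the maximizer in Lemma 1 for $r=\mathbf 1\{T=t\}/P(T=t\mid X)$, $A=Z$ and $b_N=\bar Z$. The conditions of the lemma hold because $E(r\mid X)=1$.

Under (1), $H(w/2)=H(w)/2+\log2$. So $w^{\rm EB}/2$ is the maximizer in Lemma 1 for

$$r=\Big(\frac e{1-e}\Big)^{1/2-T},\qquad A=\big(1,(2T-1)Z\big),\qquad b_N=(1,0).$$

To check its conditions, note that

$$E[r\mathbf 1\{T=t\}\mid X]=\sqrt{e(1-e)},\qquad t=0,1. \tag{9}$$

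Thus $E|rA|<\infty$ and $E_rA=(1,0)$. If $a+(2T-1)c^\top Z=0$ almost surely, then overlap gives $a+c^\top Z=a-c^\top Z=0$ almost surely, so $a=0$ and $c=0$.

*(a)* In arm $t$, the vector of least squares residuals is $Q\varepsilon$, where $Q$ is an orthogonal projection determined by the design. Given the design, the weighted residual sum in that arm has mean zero and variance at most $\sigma^2|Qw|^2\le\sigma^2\max_iw_i$. By Lemma 1(a), this tends to zero for both choices of weights.

Also, $\hat\gamma_t$ has conditional mean $\gamma_t$ and conditional covariance at most $\sigma^2(\sum_{T_i=t}Z_iZ_i^\top)^{-1}$. This matrix tends to zero, because $Z_iZ_i^\top\succeq Z_iZ_i^\top/|Z_i|$ and the average of the latter over arm $t$ has a positive definite limit. Hence (3) tends to $(\gamma_1-\gamma_0)^\top EZ=\tau_{\rm ATE}$.

*(b)* Now $\log r=-\tfrac12(2T-1)\beta^\top Z$ is linear in $A$, and $E(r^2\mid X)=1$. So (8) holds for every square integrable $U$. Take $U$ to be $\mathbf 1\{T=t\}$ times $Y$ or a coordinate of $Z$. Lemma 1(b) and (9) give

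$$\sum_{T_i=t}w_i^{\rm EB}Y_i\to E[hf_t(X)],\qquad \sum_{T_i=t}w_i^{\rm EB}Z_i\to E[hZ].$$

By the strong law, $\hat\gamma_t\to\gamma_t^*$. Therefore (3) tends to

$$E[h(\rho_1-\rho_0)]+(\gamma_1^*-\gamma_0^*)^\top EZ=\tau_{\rm ATE}+E[(h-1)(\rho_1-\rho_0)].$$

Since $Eh=1$, this is the stated limit. ∎

## B DETAILS OF THE TAIL EXAMPLES

These examples are not used in the proofs above. In both, $Y(1)=0$ and $Y(0)=s(X)\xi$, where $\xi$ is standard normal and independent of $(X,T)$. Thus $f_0=f_1=0$.

The optimal weights are positive by Lemma 1, so the Lagrange rule applies. For each of $w^{\rm EB}$, $w^{\rm D}$ and $v$, the control weights are proportional to $\exp\{\lambda\Phi(X_i)\}$ for some $\lambda$. For $w^{\rm EB}$, the treated weights are proportional to $\exp\{-\lambda\Phi(X_i)\}$. The derivative in $\lambda$ of the weighted control mean of $\Phi$ is its weighted variance, so that mean increases with $\lambda$.

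### B.1 The Tail Condition in (O)

Let $P(T=1)=1/2$. On $(0,\infty)$, let $X$ have density $\exp(-x)$ among controls and $x\exp(-x)$ among the treated. Take $\Phi(x)=x^2$ and $s(x)=\exp(x/3)$. Then $EY(0)^2=6$. The mean of $\Phi$ is 2 among controls, 6 among the treated, and 4 overall.

Let $L$ be the largest control value of $X$, so that $L/\log N\to1$ in probability. Put $\lambda_0=3/(4L)$. For any $\eta>0$, once $\lambda_0\le\eta$, every control satisfies

$$0\le\lambda_0X_i^2\le\min(3X_i/4,\ \eta X_i^2).$$

Apply the strong law, and then let $\eta\downarrow0$ by dominated convergence. The control average of $\exp(\lambda_0X_i^2)$ tends to 1, and the control mean of $\Phi$ under the tilt $\lambda_0$ tends to 2. Similarly, the treated mean under the tilt $-\lambda_0$ tends to 6. By monotonicity, each of (1), (2) and (4) forces $\lambda>\lambda_0$ with probability tending to one.

The weight of the control at $L$ increases with $\lambda$, so it is at least $(1+o_p(1))\exp(3L/4)/N_0$. Given the design, the weighted sum of control outcomes is therefore centered normal with standard deviation at least

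$$(1+o_p(1))\exp(13L/12)/N_0=N^{1/12+o_p(1)}.$$

The regression terms in (3) tend to zero, because $\hat\gamma_0\to0$ and the weighted means of $\Phi$ stay bounded. In (5), $\bar Y_0\to0$. Hence all four estimators are inconsistent.

### B.2 The Tail Condition in (P)

Let $e\equiv1/2$, $\Phi(x)=x$ and $n_k=2^{100^k}$ for $k\ge1$. Let $X$ take each of the values $n_k^{0.2}$ and $n_k^{0.9}$ with probability $1/n_k$, and the value 0 otherwise. Put $s(n_k^{0.2})=n_k^{0.4}$ and $s=0$ elsewhere. Both models are correct, $EX<\infty$ and $EY(0)^2<\infty$.

Take $N=n_k$ with $k$ large. With probability bounded away from zero, exactly two units have $X_i>N^{0.01}$: a control $j$ at $N^{0.2}$ and a treated unit at $N^{0.9}$. Condition on this event, and let $a$ be the mean of $X$ over the other controls. By Chebyshev's inequality, the treated mean is $a+(2+o_p(1))N^{-0.1}$.

We must have $\lambda\le N^{-0.15}$, since otherwise $v_j\ge1/2$ and the weighted control mean exceeds its target. The tilt therefore raises the mean of the other controls by at most $N^{-0.15}N^{0.02}=N^{-0.13}$. So (4) requires $v_jN^{0.2}\ge N^{-0.1}$, with conditional probability tending to one.

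Given such a design, $\sum_{T_i=0}v_iY_i$ is centered normal with standard deviation at least $v_jN^{0.4}\ge N^{0.1}$. Hence $\hat\tau_{\rm ATT}$ is inconsistent, and by (5) so is $\hat\tau(w^{\rm S})$.
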